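# Convex & Bayes-optimal: is least squares the obstacle?

Claude

*Autonomous unpublished manuscript*

## Abstract

Under Gaussian noise, the conditional mean estimator solves a penalized least squares problem, but the penalty is convex only when the evidence is log-concave. The resulting gap is usually read as the cost of convexity. We show that, for structured signals, most of it can be the cost of the quadratic data-fitting term. First, if a prior has metric entropy $k\ll n$ and leaves many of the $n$ directions nearly free of signal, we construct a convex data-fitting term and a convex penalty that nearly attain the Bayes risk. When half of the directions are free, the remainder is $\sigma^2k^2/n$ up to logarithms, whereas least squares can lose a multiple of $\sigma^2k$ with every convex penalty. Second, we prove a lower bound for all convex programs, which shows that the order $k^2/n$ is optimal. It follows that convex programs can attain the oracle risk for sparse vectors. For inverse problems in sequence space, they approach the Bayes risk of every bounded prior if and only if the operator is not Hilbert–Schmidt.

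## 1 Introduction

A random vector $Z\sim P_Z$ is to be estimated from $Y=\mathbf AZ+B\in\mathbb R^n$, where the noise $B\sim\mathcal N(0,\boldsymbol\Sigma)$ is independent of $Z$. The risk of an estimator $\psi$ is $\mathbb E\|\psi(Y)-Z\|^2$. We ask how much the risk must increase when $\psi$ is required to solve a convex problem.

### 1.1 Three families of estimators

Among all estimators, the conditional mean $\mathbb E(Z|Y)$ has the least risk, denoted $\mathrm{mmse}$. Variational methods instead compute

$$\psi(y)=\operatorname*{argmin}_z\ \ell(y-\mathbf Az)+\phi(z).\tag{1}$$

We call (1) a *convex program* if $\ell$ and $\phi$ are closed, proper and convex, and if for almost every $y$ the minimum is finite and attained at a single point. Both functions may depend on $P_Z,\mathbf A,\boldsymbol\Sigma$, but not on $y$. Let $\mathrm{cvx}$ be the infimum of the risk over convex programs. Let $\mathrm{ls}$ be the infimum over those with $\ell(b)=\frac12\|b\|_{\boldsymbol\Sigma}^2:=\frac12\langle b,\boldsymbol\Sigma^{-1}b\rangle$. Then

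$$\mathrm{mmse}\le\mathrm{cvx}\le\mathrm{ls}.$$

For denoising ($\mathbf A=\mathbf I$, $\boldsymbol\Sigma=\sigma^2\mathbf I$) we write $\mathrm{mmse}(\sigma)$, and so on.

### 1.2 Is convexity really to blame?

Extending [1], Gribonval and Machart [2] showed that the conditional mean is a penalized least squares estimator. For invertible $\mathbf A$, its penalty is convex exactly when the density of $Y$ is log-concave. They asked what convexity intrinsically costs, and how the quadratic loss and the Gaussian noise are related.

The barriers proved since then keep the quadratic loss. Bellec [3] bounds the bias of convex-penalized least squares from below. Celentano and Montanari [4] obtain sharp barriers for Gaussian designs, and Tan, Yang and Rush [5] for rotationally invariant ones. Work that optimizes the loss [6, 7] treats separable losses, and returns the quadratic one when the noise is Gaussian. To our knowledge, neither a construction showing $\mathrm{cvx}\ll\mathrm{ls}$ for white Gaussian denoising, nor a barrier valid for every convex $\ell$, has been given.

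### 1.3 Main contributions

*Theorem* (Flavour of the main result). Consider denoising with a prior of metric entropy $k$, carried by a subspace of dimension $n/2$. Then

$$\mathrm{cvx}(\sigma)\le(1+\varepsilon)\,\mathrm{mmse}\big((1+\varepsilon)\sigma\big)+C_\varepsilon\,\sigma^2L^4\,\frac{k^2}{n},$$

where $L$ is the logarithm of the dynamic range. For some such priors, with $L=5$, the Bayes risk is exponentially small in $k$, while $\mathrm{cvx}(\sigma)\asymp\sigma^2k^2/n$ and $\mathrm{ls}(\sigma)\ge\sigma^2k/16$.

The subspace assumption can be replaced by a small signal-to-noise ratio per coordinate, with a larger remainder (Theorem 1). We also prove:

- a lower bound on $\mathrm{cvx}$ for every prior, in terms of mutual information (Theorem 2);
- that convex programs attain the oracle risk $\sigma^2s$ on a class of $s$-sparse priors for which least squares can cost a multiple of $\sigma^2s\log(n/s)$ (Corollary 2);
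- a characterization of the operators for which convexity costs nothing in the continuum limit (Theorem 3).

The programs we construct have exponentially many pieces. The results concern the statistical power of convexity, and make no claim about running time.

### 1.4 Outline of the paper

Section 2 builds the convex program and ends with the main theorem. Section 3 proves the lower bounds and compares the three families. Section 4 lists open questions. Throughout, $c,C$ are positive universal constants, $C_\varepsilon$ depends only on $\varepsilon$, and $G,G'$ are standard Gaussian vectors.

## 2 Main steps to the main result

Take $\mathbf A=\mathbf I$ and split $\mathbb R^n=V\oplus H$ orthogonally. The signal will be estimated in $V$. The subspace $H$ will let $\ell$ and $\phi$ exchange information.

### 2.1 Programs with a shared variable

**Definition 1** (Linked program). *A linked program on $V\times\mathbb R^m$ consists of finitely many candidates $(x_i,u_i,\alpha_i)$ and tests $(c_j,v_j,\beta_j)$ in $V\times\mathbb R^m\times\mathbb R$. Its solutions at $(y,\zeta)$ are the points $\sum_i\lambda_ix_i$, where the probability vector $\lambda$ minimizes*

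$$\max_j\Big\{\Big\langle c_j,y-\sum_i\lambda_ix_i\Big\rangle+\Big\langle v_j,\zeta-\sum_i\lambda_iu_i\Big\rangle-\beta_j\Big\}+\sum_i\lambda_i\alpha_i.\tag{2}$$

This amounts to minimizing $\ell_0(y-z,\zeta-u)+\phi_0(z,u)$, with the finite convex functions

$$\ell_0(b,w)=\max_j\{\langle c_j,b\rangle+\langle v_j,w\rangle-\beta_j\},$$

$$\phi_0(z,u)=\min_\lambda\Big\{\sum_i\lambda_i\alpha_i+\big(1+\mathrm{Lip}(\ell_0)\big)\Big\|(z,u)-\sum_i\lambda_i(x_i,u_i)\Big\|\Big\}.$$

Indeed, the norm term vanishes at every minimizer.

Call a random vector $\zeta\in\mathbb R^m$ *admissible* if it is independent of $(Z,B)$ and $\mathbb Ef(\zeta)\le\mathbb Ef(3G)$ for every convex $f$. Such a vector is centred and sub-Gaussian. The risk of the linked program is

$$R(\zeta)=\mathbb E\max\{\|z-Z_V\|^2:\ z\text{ is a solution at }(Y_V,\zeta)\}.$$

The shared variable $u$ does not enter this risk. We first show that it can be provided almost for free.

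### 2.2 Hiding the shared variable in the noise

**Proposition 1.** *Let $\|Z\|\le\rho$, and let $\boldsymbol\Sigma$ be diagonal in a basis adapted to $V\oplus H$, with entries $\sigma_1^2,\dots,\sigma_d^2$ on $H$. Consider a linked program with all $\|x_i\|\le\rho$. Let $M\ge C(m+\max_i\|u_i\|^2)$ be an integer, and let $p_1,\dots,p_d\in(0,1)$ have sum $2M$. There is an admissible $\zeta$, whose law depends only on $(m,M)$, such that*

$$\mathrm{cvx}\le R(\zeta)+C\big(\mathbb E\|Z_H\|^2+\nu+\rho^2e^{-cM}\big),\qquad\nu:=\sum_{i=1}^dp_i^2\sigma_i^2.$$

We store $u$ in the low-order digits of a few coordinates of $H$. This is reminiscent of quantization index modulation [8]. The separation of scales is in the spirit of [9].

*Proof.* **Step 1: an encoding matrix.** By Kashin's theorem [10], $\mathbb R^M$ has a subspace of dimension $\lfloor M/2\rfloor$ on which $\|x\|_1\ge c_0\sqrt M\|x\|$, with $c_0\in(0,1]$ universal. Let $Q$ be an $m\times M$ matrix with orthonormal rows in this subspace. Let $t$ be uniform on $(-2,2)^M$, and put $\zeta=Qt$. In the convex order, $t_i$ is dominated by $2\,\mathrm{sign}(G_i)$, hence by $\sqrt{2\pi}\,G_i$ and by $3G_i$. So $\zeta$ is admissible.

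Put $w=c_0^2/8$ and $c_1=wc_0/4$. Call $t$ *good* if $\|Qt\|\le c_1\sqrt M$ and the set $E=\{i:|t_i|>2-2w\}$ has at most $2wM$ elements. Chernoff's bound and $\mathbb Ee^{\|Qt\|^2/36}\le2^{m/2}$ show that $t$ is good with probability at least $1-Ce^{-cM}$.

For good $t$, the set $\{Qx:\ x_E=0,\ \|x\|_\infty\le w/2\}$ has support function

$$\frac w2\sum_{i\notin E}|(Q^\top v)_i|\ge\frac w2\big(c_0\sqrt M-\sqrt{2wM}\big)\|v\|=c_1\sqrt M\|v\|.$$

It therefore contains the ball of radius $c_1\sqrt M$. That ball contains $u-Qt/2$ for every $u\in\mathrm{conv}\{u_i\}$, by the assumption on $M$. Taking $\xi=t/2+x$, we find for each such $u$ a vector $\xi$ with

$$Q\xi=u,\qquad\|\xi\|_\infty<1,\qquad\|t-\xi\|_\infty<1.\tag{3}$$

**Step 2: cells.** Fix a small $h>0$. Cut the $i$-th axis of $H$ into *windows* $h(q,q+p_i)$ and *gaps* $h(q+p_i,q+1)$, for $q\in\mathbb Z$. Number these intervals consecutively. Let $\chi_i$ be the continuous function with $\chi_i(0)=0$, slope $1/2$ on windows and slope $p_i/2$ on gaps. Both $\chi_i$ and $\mathrm{id}-\chi_i$ are increasing bijections, and $|\chi_i(y)|\le p_i|y|+h$.

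Each $\theta\in\mathbb Z^d$ indexes an open box $I_\theta\subset H$. Applying the $\chi_i$ coordinatewise, set $F_\theta=\chi(I_\theta)$ and $F'_\theta=(\mathrm{id}-\chi)(I_\theta)$. There is a separable, convex, piecewise affine function with gradient $\theta$ on each $F_\theta$. Its affine pieces $a_\theta$ satisfy $a_\theta>a_{\theta'}$ on $F_\theta$ for $\theta'\ne\theta$. Define $a'_\theta$ in the same way from the boxes $F'_\theta$. The two have the same gradient, so

$$a_\theta(z_H)+a'_\theta(y_H-z_H)\ \text{ does not depend on }z.\tag{4}$$

**Step 3: the program.** Let $\Theta$ be a finite set of indices whose boxes have at least $M$ window sides. For $\theta\in\Theta$, select the first $M$ of these sides. On the selected coordinates, rescale $F_\theta$ and $F'_\theta$ onto $(-1,1)^M$ by increasing affine maps $\xi_\theta$ and $\xi'_\theta$. Then

$$t:=\xi_\theta(z_H)+\xi'_\theta(y_H-z_H)$$

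does not depend on $z$. For $y_H\in I_\theta$, it is the position of $y_H$ in the selected windows, rescaled to $(-2,2)^M$. Define the convex functions

$$\phi_\theta(z)=\phi_0\big(z_V,Q\xi_\theta(z_H)\big)+\mathrm{dist}(z_H,F_\theta),\qquad\ell_\theta(b)=\ell_0\big(b_V,Q\xi'_\theta(b_H)\big),$$

$$\phi(z)=\max_{\theta\in\Theta}\{\mu a_\theta(z_H)+\phi_\theta(z)\},\qquad\ell(b)=\max_{\theta\in\Theta}\{\mu a'_\theta(b_H)+\ell_\theta(b)\}.$$

Suppose that $y_H\in I_\theta$ with $\theta\in\Theta$, and that $t$ is good. Take a minimizer $(z^*_V,u)$ of the linked program at $(y_V,Qt)$. Define $z^*_H$ by (3) on the selected coordinates, and by $\chi_i(y_i)$ on the others. Then $z^*_H\in F_\theta$ and $y_H-z^*_H\in F'_\theta$. Moreover $z^*$ minimizes the local objective $\ell_\theta(y-\cdot)+\phi_\theta$.

By (4), $\ell(y-\cdot)+\phi$ is everywhere at least the local objective plus a constant. For all large $\mu$, equality holds at $z^*$. Hence $z^*$ is a global minimizer, and every global minimizer $z$ minimizes the local objective. In particular,

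$$z_V\text{ is a solution at }(y_V,Qt),\qquad|z_i|\le p_i|y_i|+2h\ \text{ on }H.\tag{5}$$

Now restrict $\phi$ to the ball of radius $\bar\rho=2\rho+3\sqrt{\nu M}$. Property (5) persists whenever $\|z^*\|\le\bar\rho$. Finally add $\delta\|z\|^2$ to $\phi$. The minimizer becomes unique, and it converges to one of the previous minimizers as $\delta\to0$.

**Step 4: the risk.** The loss of all these programs is at most $(\bar\rho+\rho)^2$. Replace $Y_H$ by $\tilde Y_H=h(\lfloor Y_H/h\rfloor+U)$, with $U$ independent and uniform on $[0,1]^d$. As $h\to0$, this changes the joint law of signal and data by $o(1)$ in total variation. It therefore changes each risk by $o(1)$, uniformly.

After this replacement, coordinate $i$ falls in a window with probability $p_i$, independently of the others. There are at least $M$ windows with probability at least $1-e^{-M/4}$. Given this, $t$ is uniform and independent of $(Z,B)$.

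Write $p\circ B_H$ for the coordinatewise product. Since $\mathbb Ee^{\|p\circ B_H\|^2/(4\nu)}\le\sqrt2$, we have $\|p\circ B_H\|\le2\sqrt{\nu M}$ except with probability $\sqrt2e^{-M}$. This bound gives $\|z^*\|\le\bar\rho$ for small $h$. Under (5),

$$\|z_H-Z_H\|\le2\|Z_H\|+\|p\circ B_H\|+3h\sqrt d.$$

Let $\delta\to0$, then $\mu\to\infty$, then let $\Theta$ exhaust the eligible boxes, and finally let $h\to0$. Bounded convergence gives

$$\mathrm{cvx}\le R(\zeta)+8\,\mathbb E\|Z_H\|^2+2\nu+C(\rho^2+\nu M)e^{-cM}.\qquad\square$$

### 2.3 A linked program that is nearly Bayes

**Definition 2** (Complexity). *A prior has complexity $(k,L)$ at level $\sigma$ if its support has diameter at most $2^L\sigma\sqrt k$ and is covered by at most $e^k$ balls of radius $\sigma\sqrt k$. Here $L\ge1$ is an integer and $k\ge\max(L,\log n)$.*

**Proposition 2.** *Let $\boldsymbol\Sigma=\mathbf I$ and $0<\varepsilon\le1/10$. Suppose that $X=Z_V$ has complexity $(k,L)$ at level $1$. There is $m\le C_\varepsilon Lk$ with the following property. For every admissible $\zeta\in\mathbb R^m$, some linked program with $x_i\in\mathrm{conv}(\operatorname{supp}X)$ and $\|u_i\|^2\le C_\varepsilon L^2k$ satisfies*

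$$R(\zeta)\le(1+C\varepsilon)\,\mathrm{mmse}_X(1+2\varepsilon)+C_\varepsilon/n.$$

We use three known results.

- **Poisson representation** [11, 12]. Let $X_i$ be i.i.d. with law $P$, let $T_i$ be the arrival times of an independent unit Poisson process, and let $f$ be a probability density with respect to $P$. If $i^*$ minimizes $T_i/f(X_i)$, then $X_{i^*}$ has law $fP$, and the minimum is a standard exponential variable.
- **Johnson–Lindenstrauss lemma** [13]. Any $N$ points of a Hilbert space can be mapped linearly to dimension $\lceil C\delta^{-2}\log N\rceil$, with all squared distances multiplied by factors in $[1-\delta,1]$.
- **Sudakov–Fernique inequality with means** [14]. If two Gaussian vectors have the same mean, and all increments of the first have smaller variance, then the first has the smaller expected maximum.

The program will run a tournament in the style of Le Cam and Birgé [15]. The quadratic pull towards the truth in Step 3 is related to the oracle perturbation of [4].

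*Proof.* Write $Y_V=X+G$. For the analysis only, take an independent $G'$ and set

$$Y'=X+\frac{G+\varepsilon G'}{1-\varepsilon}.$$

Its noise level is $\tau=\sqrt{1+\varepsilon^2}/(1-\varepsilon)\le1+2\varepsilon$. Let $\eta=\mathbb E(X|Y')$ and $\mathsf m=\mathbb E\|\eta-X\|^2$.

Call an event *rare* if its probability is at most $C_\varepsilon e^{-6k}$. Both $n$ and the diameter of the support are at most $e^k$. So a rare event contributes at most $C_\varepsilon/n$ to any risk below.

**Step 1: a random dictionary.** Let $K=\lceil1/\varepsilon\rceil$ and $N=\lceil e^{C_1k}\rceil$, with $C_1$ a large universal constant. Take $K$ independent Poisson representations $(X^q_i,T^q_i)_{i\ge1}$ for the law of $X$. For $j=(i_1,\dots,i_K)\in\{1,\dots,N\}^K$, set

$$c_j=\frac1K\sum_qX^q_{i_q},\qquad\pi_j=\frac1K\sum_q\Big(\tfrac12\|X^q_{i_q}\|^2+\tau^2\log T^q_{i_q}\Big).$$

Let $j_0$ maximize $\langle c_j,Y'\rangle-\pi_j$. Without the truncation at $N$, the maximizer $c_\infty$ is the average of $K$ independent draws from the posterior given $Y'$. Therefore

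$$\mathbb E\|c_\infty-X\|^2=\Big(1+\frac1K\Big)\mathsf m,\qquad\mathbb E\langle c_\infty,G'\rangle=\frac{\varepsilon(1-\varepsilon)}{1+\varepsilon^2}\,\mathbb E\langle\eta,Y'-X\rangle\le\varepsilon\mathsf m,$$

where we used $\mathbb E\langle\eta,Y'-X\rangle=\mathsf m$.

We claim that, outside a rare event, all $K$ draws have index at most $N$ and lie within $C\sqrt k$ of $X$. Each draw, paired with $Y'$, has the law of $(X,Y')$.

For the indices, let $p$ be the density of $Y'$. Let $\bar p$ be the uniform mixture of the Gaussians $\mathcal N(\cdot,\tau^2\mathbf I)$ placed at the covering centres. By Markov's inequality, $\bar p(Y')>e^{6k}p(Y')$ is rare. Keeping only the centre nearest to $X$ shows that $\log(p(Y'|X)/\bar p(Y'))>Ck$ is rare. So the posterior density $f$ at each draw, and hence its arrival time, is at most $e^{Ck}$ outside a rare event. Also $T_1^q\ge e^{-6k}$ and $N/2\le T_N^q\le2N$ outside a rare event. The indices are thus at most $N$ if $C_1$ is large.

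For the distances, a union bound gives $|\langle Y'-X,x-X\rangle|\le C\sqrt k\|x-X\|$ for all centres $x$, outside a rare event. The centre nearest to $Y'$ is then within $C\sqrt k$ of $X$. By equality in law, it is also within $C\sqrt k$ of each draw, outside a rare event. This proves the claim.

In particular $c_{j_0}=c_\infty$ outside a rare event. By Cauchy–Schwarz,

$$\mathbb E\|c_{j_0}-X\|^2\le(1+\varepsilon)\mathsf m+\frac{C_\varepsilon}n,\qquad\mathbb E\langle c_{j_0},G'\rangle\le\varepsilon\mathsf m+\frac{C_\varepsilon}n.\tag{6}$$

**Step 2: the link.** Let $\mathcal X$ be the set of averages of $\lceil\varepsilon^{-4}\rceil$ of the $c_j$, with repetitions allowed. Then $\log|\mathcal X|\le C_\varepsilon k$. Put

$$\kappa=\varepsilon^2/16,\qquad\delta=\kappa\varepsilon^2,\qquad r=40\Lambda/\varepsilon,$$

where $\Lambda=C_\varepsilon\sqrt k\ge\sqrt k$ is fixed in Step 3.

For $l=1,\dots,L$, let $r_l=2^lr/\sqrt\delta$. The Gaussian kernel embeds $\mathcal X$ in a sphere of radius $r_l/\sqrt2$, sending points at distance $\Delta$ to points at squared distance $r_l^2(1-e^{-\Delta^2/r_l^2})$. Apply the Johnson–Lindenstrauss lemma to the image together with the origin. We obtain maps $f_l$ into a space of deterministic dimension at most $C_\varepsilon k$, chosen measurably in the dictionary. With $\Delta=\|x-x'\|$, they satisfy

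$$\|f_l(x)\|\le r_l,\qquad\|f_l(x)-f_l(x')\|\le\Delta,$$

$$\|f_l(x)-f_l(x')\|^2\ge(1-2\delta)\Delta^2\quad\text{if }\Delta\le2^lr.$$

Let $\gamma_l=2^{-l}/(1-2^{-L})$, so that $\sum_l\gamma_l=1$, and let $\omega=\varepsilon/(3\sqrt L)$. Define

$$v(x)=\omega\,\big(f_l(x)\big)_l,\qquad u(x)=-\frac{1-2\kappa}{\omega}\,\big(\gamma_lf_l(x)\big)_l.$$

Then $\|u(x)\|^2\le C_\varepsilon L^2k$ and

$$3\|v(x)-v(x')\|\le\varepsilon\|x-x'\|.\tag{7}$$

The kernel $W(x,x')=\langle x,x'\rangle+\langle v(x),u(x')\rangle$ is symmetric. Set

$$D(x,x')=\frac{W(x,x)+W(x',x')}2-W(x,x')=\frac{\Delta^2}2-\frac{1-2\kappa}2\sum_l\gamma_l\|f_l(x)-f_l(x')\|^2.$$

The properties of the $f_l$ give

$$D\ge\kappa\Delta^2,\qquad D\le\kappa(1+\varepsilon^2)\Delta^2\ \text{ if }\Delta\le r,\qquad D\le\frac{\Delta^2}2-\frac{r\Delta}8\ \text{ if }\Delta>r.\tag{8}$$

For the last bound, keep only the least $l$ with $2^lr\ge\Delta$. It satisfies $l\le L$ and $\gamma_l\ge r/(2\Delta)$.

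The candidates are $(x,u(x),\frac12W(x,x))$ for $x\in\mathcal X$. The tests are $(c_j,v(c_j),\beta_j)$, with

$$\beta_j=(1-\varepsilon)\pi_j+\tfrac\varepsilon2\|c_j\|^2-\tfrac12W(c_j,c_j).$$

The objective (2) becomes

$$\max_j\Big\{s_j+\sum_x\lambda_xD(c_j,x)\Big\},\qquad s_j:=\langle c_j,Y_V\rangle+\langle v(c_j),\zeta\rangle-(1-\varepsilon)\pi_j-\tfrac\varepsilon2\|c_j\|^2.\tag{9}$$

**Step 3: the scores.** Put

$$d_j=\|c_j-X\|,\qquad h_j=\langle c_j,Y_V-\varepsilon X\rangle-(1-\varepsilon)\pi_j,\qquad g_j=h_j+\langle v(c_j),\zeta\rangle.$$

Up to a term independent of $j$, we have $s_j=g_j-\frac\varepsilon2d_j^2$. Also $j_0$ maximizes $h_j+\varepsilon\langle c_j,G'\rangle$.

Condition on $X$, $G$ and the dictionary. Admissibility, (7) and the Sudakov–Fernique inequality give

$$\mathbb E\max_jg_j\le\mathbb E\big[h_{j_0}+\varepsilon\langle c_{j_0},G'\rangle\big].$$

Moreover $\mathbb Eg_{j_0}=\mathbb Eh_{j_0}$, because $\zeta$ is centred and independent of the other variables. Define

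$$\Gamma=\max_jg_j-g_{j_0},\qquad R_0^2=d_{j_0}^2+2\Gamma/\varepsilon,\qquad R_1=(1+\varepsilon)R_0.$$

By (6) and these definitions,

$$\mathbb ER_0^2\le(1+3\varepsilon)\mathsf m+\frac{C_\varepsilon}n,\qquad s_j-s_{j_0}\le\frac\varepsilon2\big(R_0^2-d_j^2\big)\ \text{ for all }j.\tag{10}$$

We need a second bound for distant tests. Up to a term independent of $j$,

$$g_j=\langle c_j,G\rangle+\langle v(c_j),\zeta\rangle-\frac{1-\varepsilon}K\sum_q\Big(\tfrac12\|X^q_{i_q}-X\|^2+\tau^2\log T^q_{i_q}\Big).$$

Outside a rare event, the following three facts hold.

- The sum of the first two terms changes by at most $C\sqrt{Kk}\,\|c_j-c_{j'}\|$ between any $j$ and $j'$. This follows from (7) and a union bound over $N^{2K}$ pairs.
- All $|\log T_i^q|$ with $i\le N$ are at most $Ck$.
- The $K$ points forming $c_{j_0}$ lie within $C\sqrt k$ of $X$.

Jensen's inequality then gives $\Lambda=C_\varepsilon\sqrt k$, which does not depend on $r$, such that

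$$d_{j_0}\le\Lambda,\qquad g_j-g_{j_0}\le-\tfrac{1-\varepsilon}2d_j^2+\Lambda d_j+\Lambda^2.$$

Hence $\Gamma\le2\Lambda^2$, and

$$R_1\le\Lambda/\varepsilon,\qquad s_j-s_{j_0}\le-\tfrac12d_j^2+\Lambda d_j+2\Lambda^2\ \text{ for all }j.\tag{11}$$

**Step 4: the tournament.** Assume (11). Let $J=\{j:d_j\le R_1\}$, which contains $j_0$. We claim that if $x'\in\mathcal X$ and $\|x'-X\|\le R_1$, then

$$s_j+D(c_j,x')\le s_{j_0}\quad\text{for all }j\notin J.\tag{12}$$

Let $\Delta=\|c_j-x'\|$. If $\Delta\le r$, then $\Delta\le2d_j$ and (8) give $D\le8\kappa d_j^2=\varepsilon^2d_j^2/2$. Meanwhile (10) gives $s_j-s_{j_0}\le-\varepsilon^2d_j^2/2$. If $\Delta>r$, then $0<\Delta-R_1\le d_j\le2\Delta$, and (8) and (11) give

$$s_j-s_{j_0}+D\le\Delta\,(R_1+4\Lambda-r/8)\le0.$$

This proves (12).

Let $z=\sum_x\lambda_xx$ be any solution, and let $\bar z$ be its projection onto $\mathrm{conv}\{c_j:j\in J\}$. Sample from a convex combination representing $\bar z$ (Maurey's argument). This yields $x'\in\mathcal X$ in the same hull with $\|x'-\bar z\|\le\varepsilon^2R_1$.

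By (12), the maximum in (9) for the point mass at $x'$ is attained at some $j\in J$. Optimality of $\lambda$, Jensen's inequality and (8) give

$$\kappa\|z-c_j\|^2\le\sum_x\lambda_xD(c_j,x)\le D(c_j,x')\le\kappa(1+\varepsilon^2)\|x'-c_j\|^2.$$

The points $x',\bar z,c_j$ all lie within $R_1$ of $X$. By the projection inequality,

$$\|z-\bar z\|^2\le(1+\varepsilon^2)\|x'-c_j\|^2-\|\bar z-c_j\|^2\le8\varepsilon^2R_1^2.$$

Thus $\|z-X\|\le(1+3\varepsilon)(1+\varepsilon)R_0$ outside a rare event. By (10), the claimed risk bound holds on average over the dictionary. It therefore holds for some dictionary. $\square$

### 2.4 Denoising and inverse problems

Write $\mathrm{Var}(Z)=\mathbb E\|Z-\mathbb EZ\|^2$.

**Theorem 1** (Main result). *Consider denoising with a prior of complexity $(k,L)$ at level $\sigma$. For every $\varepsilon\in(0,1)$ and every subspace $H$ of dimension $d\ge C_\varepsilon L^2k$,*

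$$\mathrm{cvx}(\sigma)\le(1+\varepsilon)\,\mathrm{mmse}\big((1+\varepsilon)\sigma\big)+C_\varepsilon\Big(\mathrm{Var}(Z_H)+\sigma^2\frac{L^4k^2}d\Big).$$

*In particular, the last term can be replaced by:*

1. *$C_\varepsilon\sigma^2L^4k^2/n$, if the prior is carried by a subspace of dimension at most $n/2$;*
2. *$C_\varepsilon\sigma^2\big(L^2k\sqrt{\mathrm{snr}}+L^4k^2/n\big)$, if $\mathrm{snr}:=\mathrm{Var}(Z)/(n\sigma^2)\le1$.*

*Proof.* We may take $\sigma=1$, $\mathbb EZ=0$ and $\varepsilon\le1/10$. Then $\|Z\|\le\rho:=2^L\sqrt k\le e^k$. With $V=H^\perp$, the vector $X=Z_V$ has complexity $(k,L)$. Apply Propositions 1 and 2 with $M=\lceil C_\varepsilon L^2k\rceil$ and $p_i=2M/d<1$. Since $\nu=4M^2/d$,

$$\mathrm{cvx}(1)\le(1+C\varepsilon)\,\mathrm{mmse}_X(1+2\varepsilon)+C\,\mathrm{Var}(Z_H)+C_\varepsilon L^4k^2/d.$$

It remains to account for the discarded data in $H$. Consider the mutual informations $I(t)=I(Z;\sqrt tZ+G)$ and $I_X(t)=I(X;\sqrt tX+G_V)$. The chain rule gives

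$$I_X(t)\le I(t)\le I_X(t)+\tfrac t2\mathrm{Var}(Z_H).$$

The I-MMSE identity [16] states that $2I'(t)=\mathrm{mmse}(t^{-1/2})$, which is nonincreasing in $t$. Comparing the increments of $I_X$ and $I$ over $[t_1,t_2]$ gives

$$\mathrm{mmse}_X(t_2^{-1/2})\le\mathrm{mmse}(t_1^{-1/2})+\frac{t_1}{t_2-t_1}\mathrm{Var}(Z_H).$$

Take $t_2=(1+2\varepsilon)^{-2}$ and $t_1=(1+3\varepsilon)^{-2}$, and rescale $\varepsilon$. This proves the main bound.

For item 1, take $H$ orthogonal to the support. For item 2, take the span of the $d=\min(n,\lceil C_\varepsilon L^2k/\sqrt{\mathrm{snr}}\rceil)$ principal directions of least variance, so that $\mathrm{Var}(Z_H)\le d\cdot\mathrm{snr}$. If either choice makes $d$ too small, then $n\le C_\varepsilon L^2k$. In that case the estimator $\psi(y)=y$, of risk $n$, already satisfies the bound. $\square$

*Remark 1.* Let $\mathbf A$ have full row rank and let $\boldsymbol\Sigma$ be non-degenerate. Apply Theorem 1 to the signal $\boldsymbol\Sigma^{-1/2}\mathbf AZ$. Compose $\ell$ with $\boldsymbol\Sigma^{-1/2}$ and $\phi$ with $\boldsymbol\Sigma^{-1/2}\mathbf A$, and add a quadratic penalty on $\ker\mathbf A$. This gives the same theorem for the general inverse problem, with the prediction error $\|\mathbf A(\psi(Y)-Z)\|^2_{\boldsymbol\Sigma}$ as the loss.

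## 3 Connections between the MMSE and convex estimators

### 3.1 What no convex program can avoid

The reason for a lower bound is an entropy count. A slight perturbation of the residual of a convex program determines the data. If the estimate is accurate, the residual also resembles pure noise. So the map from data to residual must contract volume by a factor of about $e^{I(Z;Y)}$, and this uses degrees of freedom.

**Theorem 2** (A barrier for every convex loss). *Let $\mathbf A=\mathbf I$, let $\boldsymbol\Sigma$ be non-degenerate, and let $Z$ be non-constant with finite variance. Put $I=I(Z;Y)$ and $S=\mathbb E\|Z-\mathbb EZ\|^2_{\boldsymbol\Sigma}$. Then*

$$I\le2\log(S/I)\sqrt{\mathrm{cvx}\cdot\operatorname{tr}\boldsymbol\Sigma^{-1}}+\|\boldsymbol\Sigma^{-1}\|\,\mathrm{cvx}.\tag{13}$$

*For white noise,*

$$\mathrm{cvx}(\sigma)\ge\frac{\sigma^2I^2}{n\,\big(1+2\log(S/I)\big)^2}.\tag{14}$$

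Any invertible $\mathbf A$ reduces to this case by passing to $\mathbf A^{-1}Y$.

*Proof.* Centre $Z$, and let $\psi$ solve a convex program with finite risk.

We first reduce to a smooth program. Replace $\ell$ and $\phi$ by their Moreau envelopes of parameter $1/j$. Convolve these with a Gaussian narrow enough to change them by at most $1/j$, and add $\|\cdot\|^2/j$. The objectives epi-converge to the original one, which is convex with a unique minimizer. So the minimizers $\psi_j(y)$ converge to $\psi(y)$ almost everywhere [17, Chapter 7].

Next add to the penalty a smooth convex barrier that vanishes for $\|z\|\le\rho$ and blows up at $\|z\|=\rho+1$. The new minimizers $\psi_{j,\rho}$ equal $\psi_j$ wherever $\|\psi_j\|\le\rho$. Hence

$$\limsup_j\mathbb E\|\psi_{j,\rho}(Y)-\psi(Y)\|^2\le\mathbb E\big[(\|\psi(Y)\|+\rho+1)^2\,\mathbf 1_{\|\psi(Y)\|\ge\rho}\big],$$

and the right side tends to zero as $\rho\to\infty$.

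We may therefore assume that $\ell$ and $\phi$ are smooth and strongly convex, with $\nabla^2\ell$ bounded. Differentiating $\nabla\ell(y-\psi)=\nabla\phi(\psi)$ gives the Jacobian

$$\mathbf J=(\nabla^2\ell+\nabla^2\phi)^{-1}\nabla^2\ell.$$

It is bounded, and its eigenvalues are real and lie in $(0,1)$. Put $e=\psi(Y)-Z$ and $R=\mathbb E\|e\|^2$. Gaussian integration by parts gives

$$0\le\mathrm{df}:=\mathbb E\operatorname{tr}\mathbf J=\mathbb E\langle\boldsymbol\Sigma^{-1}B,e\rangle\le\sqrt{R\operatorname{tr}\boldsymbol\Sigma^{-1}}.$$

For $a\in(0,1)$, the map $T(y)=y-(1-a)\psi(y)$ is injective. Indeed, if two points have the same image, the increments of $z=\psi(y)$ and $b=y-z$ satisfy $\Delta b=-a\Delta z$. The common increment of $\nabla\ell(b)=\nabla\phi(z)$ must have a positive inner product with both, unless both vanish.

Let $h$ denote differential entropy. Concavity gives $\log(1-(1-a)\lambda)\ge\lambda\log a$ for $\lambda\in[0,1]$. Therefore

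$$h(T(Y))=h(Y)+\mathbb E\log\det\big(\mathbf I-(1-a)\mathbf J\big)\ge h(B)+I-\mathrm{df}\,\log(1/a).$$

On the other hand, $T(Y)=B+aZ-(1-a)e$. Bounding entropy by cross-entropy with the law of $B$ gives

$$h(T(Y))-h(B)\le-(1-a)\,\mathrm{df}+\tfrac12\mathbb E\|aZ-(1-a)e\|_{\boldsymbol\Sigma}^2\le\tfrac12\big(aS+\|\boldsymbol\Sigma^{-1}\|R\big).$$

Since $I\le S/2$, we may choose $a=I/S$. Taking the infimum over programs proves (13). For white noise, $\mathrm{cvx}\le n\sigma^2$, so $\mathrm{cvx}/\sigma^2\le\sqrt{n\,\mathrm{cvx}}/\sigma$. This gives (14). $\square$

For example, suppose $Z$ has independent uniform $\pm1$ entries and $\sigma$ is small. Every convex program then has risk at least $cn\sigma^2/\log^2(1/\sigma)$, although $\mathrm{mmse}\le4ne^{-1/(2\sigma^2)}$. When the information is proportional to the dimension, a barrier can survive every choice of loss.

### 3.2 What least squares adds

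**Lemma 1.** *For every prior and all $\tau\ge\sigma$, we have $\mathrm{ls}(\sigma)/\sigma^2\ge\mathrm{mmse}(\tau)/\tau^2$. In particular, let $Z$ be uniform on $e^k$ points of norm $\rho$, at mutual distances at least $\rho$, with $k\ge3$ and $2\rho^2\ge\sigma^2k$. Then $\mathrm{ls}(\sigma)\ge\sigma^2k/16$.*

*Proof.* The first claim is the classical monotonicity of Yosida approximations. Put $\lambda=\tau/\sigma$ and

$$e=\mathrm{prox}_\phi(Z+\sigma G)-Z,\qquad e'=\mathrm{prox}_{\lambda\phi}(Z+\tau G)-Z.$$

Monotonicity of $\partial\phi$ gives $\langle e-e'/\lambda,\,e'-e\rangle\ge0$. By Cauchy–Schwarz, $(\|e'\|-\|e\|)(\|e'\|-\lambda\|e\|)\le0$. So $\|e'\|\le\lambda\|e\|$, which proves the claim.

For the second claim take $\tau^2=2\rho^2/k$. The mutual information at that level is at most $k/4$. By Fano's inequality, every decoder errs with probability at least $1/2$. Hence $\mathrm{mmse}(\tau)\ge\rho^2/8$. $\square$

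**Corollary 1** (The order $k^2/n$ is sharp). *Let $e^k$ be an integer, with $\max(5,\log n)\le k\le cn$. There is a prior of complexity $(k,5)$, carried by a subspace of dimension at most $n/2$, such that*

$$\mathrm{mmse}(2\sigma)\le C\sigma^2e^{-2k},\qquad c\,\sigma^2\frac{k^2}n\le\mathrm{cvx}(\sigma)\le C\sigma^2\frac{k^2}n,\qquad\mathrm{ls}(\sigma)\ge\frac{\sigma^2k}{16}.$$

*Proof.* Take a spherical code as in Lemma 1, in dimension $\lfloor n/2\rfloor$, with $\rho^2=128\sigma^2k$. At noise levels up to $2\sigma$, nearest-point decoding fails with probability at most $e^{-3k}$. This gives the first bound. By Fano's inequality it also gives $I\ge k/2$, while $S\le128k$. The other bounds follow from (14), Theorem 1 and Lemma 1. $\square$

The bias of convex penalties on large coefficients is a standard motivation for non-convex ones [18]. The next result shows that a change of loss can also remove it.

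**Corollary 2** (Oracle risk for sparse vectors). *Let $n\to\infty$. Let $Z$ have any prior on $s$-sparse vectors whose nonzero entries have magnitudes in $[6\sigma\sqrt{\log n},\,\mu\sigma]$, where $s\mu^2\log^6n=o(n)$. Then*

$$\mathrm{cvx}(\sigma)\le(1+o(1))\,\sigma^2s.$$

*For some of these priors, $\mathrm{ls}(\sigma)\ge c\,\sigma^2s\log(n/s)$.*

*Proof.* Round the entries to multiples of $\sigma$. For large $n$, this shows that the prior has complexity $(k,L)$ with $k=2s\log n$ and $L\le\log n$. Also $\mathrm{snr}\le s\mu^2/n$. So the remainder in item 2 of Theorem 1 is $o(\sigma^2s)$.

For fixed $\varepsilon\le1/20$, hard thresholding at $3\sigma\sqrt{\log n}$ gives $\mathrm{mmse}((1+\varepsilon)\sigma)\le(1+\varepsilon)^2\sigma^2s+o(\sigma^2)$. Letting $\varepsilon\to0$ proves the first claim.

The Gilbert–Varshamov argument provides $e^{cs\log(n/s)}$ supports of size $s$ with pairwise overlaps at most $s/2$. Give all nonzero entries the same value and apply Lemma 1. $\square$

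### 3.3 When convexity costs nothing

An inverse problem with white noise, written in its singular basis, takes the form

$$Y_i=a_iZ_i+G_i,\qquad i\ge1,$$

with a bounded sequence $a_i>0$ and $Z\in\ell^2$. Let $\mathrm{cvx}_n$ and $\mathrm{mmse}_n$ refer to the first $n$ coordinates of signal and data. Let $\mathrm{mmse}_\infty$ be the Bayes risk of the full problem. For bounded priors, martingale convergence gives $\mathrm{mmse}_n\to\mathrm{mmse}_\infty$.

**Theorem 3.** *We have $\mathrm{cvx}_n\to\mathrm{mmse}_\infty$ for every bounded prior on $\ell^2$ if and only if $\sum_ia_i^2=\infty$.*

*Proof.* Divide $Y_i$ by $a_i$, so that $\mathbf A=\mathbf I$ and $\sigma_i=1/a_i$.

Suppose that $\sum a_i^2=\infty$ and $\|Z\|\le\rho$. Let $V$ be spanned by the first $m$ coordinates. The map $\eta(y)=\mathbb E(Z_V|Y_V=y)$ is bounded by $\rho$. It is Lipschitz, because posterior covariances are bounded. Choose a finite grid $\{c_j\}\subset V$ and $\omega,\kappa\in(0,1)$. Consider the linked program

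$$x_i=\eta(c_i),\quad u_i=\frac{2\kappa c_i-\eta(c_i)}\omega,\quad\alpha_i=\kappa\|c_i\|^2,\qquad v_j=\omega c_j,\quad\beta_j=\big(\tfrac12-\kappa\big)\|c_j\|^2.$$

Up to a constant, its objective is

$$\max_j\Big\{-\tfrac12\|y+\omega\zeta-c_j\|^2+\kappa\sum_i\lambda_i\|c_i-c_j\|^2\Big\}.$$

Almost surely, $Y_V+\omega\zeta$ has a unique nearest grid point $\hat c$. For all small $\kappa$, the only solution is then $\eta(\hat c)$. Moreover

$$\|\hat c-Y_V\|\le2\omega\|\zeta\|+\mathrm{dist}(Y_V,\{c_j\}),\qquad\mathbb E\|\zeta\|^2\le9m.$$

Given $\varepsilon>0$, we can thus fix the grid and $\omega$ so that $\lim_{\kappa\to0}R(\zeta)\le\mathrm{mmse}_m+\varepsilon$ for every admissible $\zeta$.

The $u_i$ are bounded uniformly in $\kappa$. Fix a large $M$. Apply Proposition 1 with $H$ spanned by coordinates $m+1,\dots,n$ and

$$p_i=\frac{2Ma_i^2}{\sum_{m<j\le n}a_j^2}.$$

For large $n$ all $p_i<1$, and $\nu=4M^2/\sum_{m<j\le n}a_j^2\to0$. Letting $n\to\infty$ and then $\kappa\to0$ gives

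$$\limsup_n\mathrm{cvx}_n\le\mathrm{mmse}_m+\varepsilon+C\sum_{i>m}\mathbb EZ_i^2+C\rho^2e^{-cM}.$$

Now let $M\to\infty$, $\varepsilon\to0$ and $m\to\infty$. Since $\mathrm{cvx}_n\ge\mathrm{mmse}_n$, the convergence follows.

Suppose instead that $\sum a_i^2<\infty$. Take $Z=\pm\mu e_1$ with equal probabilities and $\mu$ large. Then $I$ is close to $\log2$ and $S=a_1^2\mu^2$. By (13), $\mathrm{cvx}_n\ge c'/\log^2\mu$, with $c'>0$ independent of $n$ and $\mu$. But $\mathrm{mmse}_\infty\le4\mu^2e^{-a_1^2\mu^2/2}$, which is smaller. $\square$

The condition holds for denoising. It also holds for the planar Radon transform, where $a_i\asymp i^{-1/4}$. The conclusion fails for least squares even in denoising: for $Z=\pm\mu e_1$ with $\mu\ge1$, Lemma 1 with $\tau=\mu$ gives $\mathrm{ls}(1)\ge c$ in every dimension.

## 4 Prospects

Log-concavity of the evidence decides whether the conditional mean is a convex *least squares* estimator. Once the loss is free, the gap depends on how much information the data carry, and on how many quiet directions are available to store it. A statistical barrier for convex methods that exceeds the bound of Theorem 1 must therefore use more than the convexity of $\ell$ and $\phi$, for instance separability or a bound on the size of the program.

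Three questions remain open. First, for isotropic priors with $\mathrm{Var}(Z)\asymp\sigma^2k$, $I\asymp k$ and bounded $L$, our remainder is $\sigma^2k^{3/2}/\sqrt n$, while the lower bound is $\sigma^2k^2/n$. Both are $o(\sigma^2k)$ exactly when $k=o(n)$, but we do not know the true exponent. Second, Theorem 1 compares with a slightly noisier Bayes problem. Theorem 3 removes this slack in the limit, but the optimal rate without slack is unknown. Third, it would be useful to know how much of the gain can be obtained by a loss that is learned from data and evaluated in polynomial time.

## References

[1] R. Gribonval. Should penalized least squares regression be interpreted as maximum a posteriori estimation? *IEEE Trans. Signal Process.*, 2011.

[2] R. Gribonval and P. Machart. Reconciling "priors" & "priors" without prejudice? *NIPS*, 2013.

[3] P. C. Bellec. The noise barrier and the large signal bias of the Lasso and other convex estimators. Preprint, 2018.

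[4] M. Celentano and A. Montanari. Fundamental barriers to high-dimensional regression with convex penalties. *Ann. Statist.*, 2022.

[5] B. Tan, A. Yang and C. Rush. Spectral dependence of convex regularization: fundamental limits under right-rotationally invariant designs. arXiv:2608.07432, 2026.

[6] M. Advani and S. Ganguli. Statistical mechanics of optimal convex inference in high dimensions. *Phys. Rev. X*, 2016.

[7] O. Y. Feng, Y.-C. Kao, M. Xu and R. J. Samworth. Optimal convex M-estimation via score matching. arXiv:2403.16688, 2024.

[8] B. Chen and G. W. Wornell. Quantization index modulation: a class of provably good methods for digital watermarking and information embedding. *IEEE Trans. Inform. Theory*, 2001.

[9] G. Carlier, A. Galichon and F. Santambrogio. From Knothe's transport to Brenier's map and a continuation method for optimal transport. *SIAM J. Math. Anal.*, 2010.

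[10] B. S. Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. *Izv. Akad. Nauk SSSR Ser. Mat.*, 1977.

[11] C. J. Maddison, D. Tarlow and T. Minka. A* sampling. *NIPS*, 2014.

[12] C. T. Li and A. El Gamal. Strong functional representation lemma and applications to coding theorems. *IEEE Trans. Inform. Theory*, 2018.

[13] W. B. Johnson and J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. *Contemp. Math.*, 1984.

[14] R. A. Vitale. Some comparisons for Gaussian processes. *Proc. Amer. Math. Soc.*, 2000.

[15] L. Birgé. Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Ann. Inst. H. Poincaré Probab. Statist.*, 2006.

[16] D. Guo, S. Shamai and S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inform. Theory*, 2005.

[17] R. T. Rockafellar and R. J.-B. Wets. *Variational Analysis*. Springer, 1998.

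[18] J. Fan and R. Li. Variable selection via nonconcave penalized likelihood and its oracle properties. *J. Amer. Statist. Assoc.*, 2001.
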